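# A short proof of the scalarization and multiplier theorems for improvement sets in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga, Jiménez and Novo characterized the weak, Henig and Benson $E$-optimal solutions of a vector optimization problem in a real linear space by linear scalarization and by Lagrange multipliers. Their results assume generalized convexity. The multiplier rules also assume a Slater condition, and the Benson case assumes a solid dual cone and a relative solidness condition. We reprove these characterizations, with no additional hypothesis, from the Hahn–Banach theorem and linear algebra. One separation argument gives the weak and Henig cases, with and without multipliers. In the Benson case we separate one point at a time and add finitely many of the resulting functionals. No cone separation theorem, topology or compactness argument is used.

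**Key words.** Vector optimization, improvement set, proper efficiency, linear scalarization, Lagrange multipliers, vector closure, Hahn–Banach theorem.

**Mathematics subject classification 2020.** Primary: 90C29; Secondary: 46A22, 90C46, 90C48.

## 1 Introduction

Adán and Novo [1, 2] developed weak and proper efficiency in linear spaces that carry no topology, with the core and the vector closure in place of the interior and the closure. Improvement sets, which treat exact and approximate solutions together, were introduced by Chicco et al. [3] in finite dimensions and carried to locally convex spaces in [5].

Gutiérrez, Huerga, Jiménez and Novo [4] joined the two theories. Their main result [4, Corollaries 5.10 and 5.15] concerns an improvement set $E$ for an ordering cone $K$. Suppose that the dual cone of $K$ is solid and that the objective, translated by its value at any feasible point, is relatively solid generalized $E$-subconvexlike. Then the Benson and the Henig $E$-proper solutions both coincide with the approximate minimizers of strictly positive linear scalarizations. For a cone-constraint satisfying the Slater condition and a joint convexity hypothesis, they are also described by a multiplier rule. Companion results [4, Corollaries 4.6 and 4.12] treat weak solutions.

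The proofs in [4] rest on a calculus of cores and vector closures from [1]. The Benson case also uses a cone separation theorem [2, Theorem 2.2] and a duality statement for relatively solid cones [2, Proposition 2.3]. Novo and Zălinescu [9] later showed that this duality statement fails in general. They proved the implication needed when the dual cone is solid, and they improved the separation theorem. A different approach is to use the finest locally convex topology and import separation theorems from the topological theory, as Mohammadi and Soleimani-damaneh do in [8].

The present note gives a direct proof. Section 2 contains two short lemmas on convex sets. Section 3 rewrites the scalar optimality conditions as membership in dual cones and proves their sufficiency. Section 4 treats weak and Henig solutions. Section 5 treats Benson solutions and assembles the main result, Theorem 5.4. Section 6 sums up.

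Beyond linear algebra and the elementary properties of Minkowski functionals, the only result used without proof is the Hahn–Banach theorem. The individual devices are classical and are credited in the remarks. Our contribution is to show that they suffice for the characterizations of [4] at full strength.

## 2 Notations and preliminaries

Let $V$ be a real linear space with algebraic dual $V'$. For a nonempty set $P\subset V$ we write
$$\operatorname{cone}P=\bigcup_{\alpha\ge0}\alpha P,\qquad P^+=\{\xi\in V':\xi\ge0\text{ on }P\},\qquad P^{+s}=\{\xi\in V':\xi>0\text{ on }P\setminus\{0\}\}.$$

A point $p\in P$ belongs to the *core* $\operatorname{cor}P$ if, for each $v\in V$, one has $p+tv\in P$ for all small $t\ge0$. Requiring this only for $v\in\operatorname{span}(P-P)$ defines the *relative algebraic interior* $\operatorname{icr}P$. The set $P$ is *solid* if $\operatorname{cor}P\ne\emptyset$, and *relatively solid* if $\operatorname{icr}P\ne\emptyset$.

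A point $y$ belongs to the *vector closure* $\operatorname{vcl}P$ if there is $v\in V$ such that $y+tv\in P$ for arbitrarily small $t>0$. Cones contain $0$, and a cone is *proper* if it differs from $\{0\}$ and from $V$.

We use four immediate consequences of the definitions.

* **(F1)** A linear functional that is bounded below on a cone is nonnegative on it.
* **(F2)** Every $\xi\in P^+\setminus\{0\}$ is positive on $\operatorname{cor}P$. Indeed, one can move from a core point in a direction where $\xi$ decreases.
* **(F3)** $\operatorname{cor}P+Q\subset\operatorname{cor}(P+Q)$.
* **(F4)** If $D\ne V$ is a cone and $0\notin P+\operatorname{cor}D$, then $0\notin\operatorname{cone}P+\operatorname{cor}D$. Indeed, $\operatorname{cor}D$ omits $0$ and is stable under multiplication by positive scalars.

The Hahn–Banach theorem is used in this form: *if $p:V\to\mathbb R$ is sublinear and $w\in V$, then some $\xi\in V'$ satisfies $\xi\le p$ and $\xi(w)=p(w)$.*

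**Lemma 2.1.** *Let $D\subset V$ be solid and convex, and put $U=\operatorname{cor}D$.*

*(i) $sU+(1-s)D\subset U$ for $0<s\le1$. Moreover, $U$ is convex and $\operatorname{cor}U=U$.*

*(ii) $\operatorname{vcl}B+U=B+U$ for every nonempty $B\subset V$.*

*Proof.* (i) By (F3), $sU+(1-s)D\subset\operatorname{cor}(sD+(1-s)D)=U$. In particular $U$ is convex. For $u\in U$, $v\in V$ and small $t\ge0$, it follows that $u+tv=\frac12u+\frac12(u+2tv)\in U$.

(ii) Let $y\in\operatorname{vcl}B$ and $u\in U$. By (i), we can choose $v\in V$ and $t>0$ with $y+tv\in B$ and $u-tv\in U$. Adding gives $y+u\in B+U$. The other inclusion holds because $B\subset\operatorname{vcl}B$. $\square$

**Lemma 2.2.** *Let $B\subset V$ be nonempty with $\operatorname{vcl}B$ convex, and let $D\subset V$ be solid and convex. If $0\notin B+\operatorname{cor}D$, then some $\xi\in V'$ is positive on $B+\operatorname{cor}D$ and nonnegative on $B+D$.*

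*Proof.* By Lemma 2.1 and (F3), the set $W=B+\operatorname{cor}D=\operatorname{vcl}B+\operatorname{cor}D$ is convex and equals its core. Fix $w\in W$, and let $p$ be the Minkowski functional of the convex absorbing set $w-W$. Then $p$ is sublinear and $p\le1$ on $w-W$. Since $0\notin W$, we have $p(w)\ge1$.

Take a linear $\xi\le p$ with $\xi(w)=p(w)$. Then $\xi\neq0$, and $\xi(y)=\xi(w)-\xi(w-y)\ge0$ for $y\in W$. By (F2), $\xi>0$ on $W$. Finally, for $b\in B$, $d\in D$ and $u\in\operatorname{cor}D$, Lemma 2.1(i) gives $\xi(b+su+(1-s)d)>0$ for $0<s\le1$. Let $s\downarrow0$. $\square$

**Remark 2.3.** When $D$ is a cone, Lemma 2.1(ii) is among the identities of [1, Propositions 5 and 6]. Once $W$ is known to be convex, the proof of Lemma 2.2 is the textbook proof of the basic separation theorem (compare [6, Theorem 3.14]).

From now on, $Y$ is a real linear space, $K\subset Y$ is a proper convex cone and $K_0=K\setminus\{0\}$. The nonempty set $E\subset Y$ is an *improvement set*, that is, $0\notin E$ and $E+K=E$. Given a set $X$, a mapping $f:X\to Y$ and a nonempty set $S\subset X$, the problem is
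$$\operatorname{Min}\{f(x):x\in S\}.$$

We speak of a *cone-constraint* when
$$S=\{x\in X:g(x)\in-M\},\tag{2.1}$$
where $g:X\to Z$ and $M$ is a solid convex cone in a real linear space $Z$. The *Slater condition* asks that $g(\hat x)\in-\operatorname{cor}M$ for some $\hat x\in X$. We identify $(Y\times Z)'$ with $Y'\times Z'$.

For $\lambda\in Y'$, $h:X\to\mathbb R$ and $\varepsilon\ge0$, put
$$\tau_E(\lambda)=\inf_{e\in E}\lambda(e),\qquad \operatorname{argmin}_S(h,\varepsilon)=\{x_0\in S:h(x_0)-\varepsilon\le h(x)\ \ \forall x\in S\}.$$

## 3 Optimality notions and their dual forms

Fix $x_0\in S$ and set
$$A=f(S)-f(x_0)+E.$$
Then $E\subset A$ and $A+K=A$. For a cone-constraint, set also
$$F=\{(f(x)-f(x_0),\,g(x)):x\in X\},\qquad G=F+(E\times M).$$

**Definition 3.1** ([4, Definitions 3.1, 3.3 and 3.4]). The point $x_0$ is

(i) *weak $E$-optimal*, written $x_0\in\operatorname{WOp}(f,S;E)$, if $0\notin f(S)-f(x_0)+\operatorname{cor}E$;

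(ii) *Henig $E$-proper optimal*, written $x_0\in\operatorname{He}(f,S;E)$, if there is a proper solid convex cone $K'\subset Y$ with
$$K_0\subset\operatorname{cor}K',\qquad 0\notin A+\operatorname{cor}K';\tag{3.1}$$

(iii) *Benson $E$-proper optimal*, written $x_0\in\operatorname{Be}(f,S;E)$, if $\operatorname{vcl}\operatorname{cone}A\cap(-K)=\{0\}$.

**Remark 3.2.** (a) In [4], notion (ii) also requires $E\cap(-\operatorname{cor}K')=\emptyset$. This follows from (3.1), because $E\subset A$. That paper further takes $K$ and $M$ to be vectorially closed. For proper solutions it assumes that $K$ is pointed and that $\operatorname{vcl}\operatorname{cone}E\cap(-K_0)=\emptyset$. Our proofs do not call on these assumptions.

(b) We state convexity hypotheses directly in terms of sets. Their names in [4] are as follows.

| Hypothesis in [4] | Meaning |
|---|---|
| $f$ is v-closely $K$-convexlike on $S$ | $\operatorname{vcl}(f(S)+K)$ is convex |
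| $(f,g)$ is v-closely $(K\times M)$-convexlike on $X$ | $\operatorname{vcl}(F+(K\times M))$ is convex |
| $f-f(x_0)$ is v-nearly $E$-subconvexlike on $S$ | $\operatorname{vcl}\operatorname{cone}A$ is convex |
| $(f,g)-(f(x_0),0)$ is v-nearly $(E\times M)$-subconvexlike on $X$ | $\operatorname{vcl}\operatorname{cone}G$ is convex |
| $f-f(x_0)$ is relatively solid generalized $E$-subconvexlike on $S$ | $\operatorname{cone}A+\operatorname{icr}K$ is convex and relatively solid |

The scalarization condition of [4] is
$$\lambda\in E^+,\qquad x_0\in\operatorname{argmin}_S(\lambda\circ f,\tau_E(\lambda)),\tag{3.2}$$
and its multiplier rule is
$$\begin{gathered}\lambda\in E^+,\qquad\mu\in M^+,\qquad-\tau_E(\lambda)\le\mu(g(x_0))\le0,\\ x_0\in\operatorname{argmin}_X\bigl(\lambda\circ f+\mu\circ g,\ \tau_E(\lambda)+\mu(g(x_0))\bigr).\end{gathered}\tag{3.3}$$

**Lemma 3.3.** *Condition (3.2) is equivalent to $\lambda\in A^+$. For a cone-constraint, (3.3) is equivalent to $(\lambda,\mu)\in G^+$, and it implies (3.2).*

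*Proof.* The relation $\lambda\in A^+$ says that $\lambda(f(x))-\lambda(f(x_0))+\tau_E(\lambda)\ge0$ for all $x\in S$. It includes $\lambda\in E^+$, since $E\subset A$. This is (3.2).

By (F1), $(\lambda,\mu)\in G^+$ if and only if $\mu\in M^+$ and
$$\lambda(f(x))-\lambda(f(x_0))+\tau_E(\lambda)+\mu(g(x))\ge0\qquad\forall x\in X.$$
This inequality is the second line of (3.3). At $x=x_0$ it gives $\tau_E(\lambda)\ge-\mu(g(x_0))\ge0$, which supplies the rest of the first line.

Finally, $A\times\{0\}\subset G$, because $-g(x)\in M$ for $x\in S$. Hence (3.3) implies (3.2). $\square$

The sufficient conditions need no convexity hypothesis.

**Proposition 3.4.** *(i) If $A^+\ne\{0\}$, then $x_0\in\operatorname{WOp}(f,S;E)$.*

*(ii) If $A^+\cap K^{+s}\ne\emptyset$, then $x_0\in\operatorname{He}(f,S;E)$.*

*(iii) If $x_0\in\operatorname{He}(f,S;E)$, then $x_0\in\operatorname{Be}(f,S;E)$.*

*Proof.* (i) By (F2), $0\notin\operatorname{cor}A$. By (F3), $\operatorname{cor}A$ contains $f(S)-f(x_0)+\operatorname{cor}E$.

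(ii) For $\lambda\in A^+\cap K^{+s}$, the half-space $K'=\{\lambda\ge0\}$ has core $\{\lambda>0\}$ and satisfies (3.1).

(iii) By (3.1), (F4) and Lemma 2.1(ii),
$$0\notin\operatorname{cone}A+\operatorname{cor}K'=\operatorname{vcl}\operatorname{cone}A+\operatorname{cor}K'\supset\operatorname{vcl}\operatorname{cone}A+K_0.\qquad\square$$

These three arguments are condensed forms of those for [4, Theorems 4.4(i), 5.8 and 3.12].

## 4 Weak and Henig $E$-optimality and linear scalarization

**Theorem 4.1.** *Let $S$ be given by (2.1), let the Slater condition hold, and let $x_0\in S$.*

*(i) Assume one of the following:*

* *(B1) $\operatorname{vcl}(F+(K\times M))$ is convex, and $E$ is solid and convex;*
* *(B2) $\operatorname{vcl}\operatorname{cone}G$ is convex, and $K$ is solid.*

*Then $x_0\in\operatorname{WOp}(f,S;E)$ if and only if (3.3) holds for some $(\lambda,\mu)$ with $\lambda\ne0$.*

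*(ii) Assume that $\operatorname{vcl}\operatorname{cone}G$ is convex. Then $x_0\in\operatorname{He}(f,S;E)$ if and only if (3.3) holds for some $(\lambda,\mu)$ with $\lambda\in K^{+s}$.*

*Proof.* Sufficiency follows from Lemma 3.3 and Proposition 3.4. For necessity, choose $B$ and $N$ as follows.

| Case | $B$ | $N$ |
|---|---|---|
| (i) with (B1) | $F+(K\times M)$ | $E$ |
| (i) with (B2) | $\operatorname{cone}G$ | $K$ |
| (ii) | $\operatorname{cone}G$ | the cone $K'$ of (3.1) |

Put $D=N\times M$. In each case $\operatorname{vcl}B$ and $D$ are convex, $\operatorname{cor}D=\operatorname{cor}N\times\operatorname{cor}M\ne\emptyset$, and $G\subset B+D$.

Suppose that $0\in B+\operatorname{cor}D$. In the last two cases, (F4) gives $0\in G+\operatorname{cor}D$. So in every case the second coordinate reads $0\in g(x)+M+\operatorname{cor}M$ for some $x\in X$, and this forces $x\in S$. The first coordinate says that $f(x_0)-f(x)$ belongs to
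$$K+\operatorname{cor}E,\qquad E+\operatorname{cor}K,\qquad E+\operatorname{cor}K',$$
respectively. The first two sets lie in $\operatorname{cor}E$ by (F3), which contradicts weak $E$-optimality. The third case contradicts (3.1).

Lemma 2.2 therefore gives $(\lambda,\mu)\in(B+D)^+\subset G^+$ that is positive on $B+\operatorname{cor}D$. By Lemma 3.3, it satisfies (3.3).

Let $\hat x$ be a Slater point. Then $B$ has a point with second coordinate $g(\hat x)$, and $\operatorname{cor}D$ has one with second coordinate $-g(\hat x)$. Their sum $(\hat y,0)$ satisfies $\lambda(\hat y)>0$, so $\lambda\ne0$.

In case (ii) we also have $K'\times\{0\}\subset B+D$, so $\lambda\ge0$ on $K'$. By (F2), $\lambda>0$ on $\operatorname{cor}K'\supset K_0$. $\square$

**Corollary 4.2.** *Let $S$ be arbitrary and $x_0\in S$.*

*(i) Assume one of the following:*

* *(A1) $\operatorname{vcl}(f(S)+K)$ is convex, and $E$ is solid and convex;*
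* *(A2) $\operatorname{vcl}\operatorname{cone}A$ is convex, and $K$ is solid.*

*Then $x_0\in\operatorname{WOp}(f,S;E)$ if and only if (3.2) holds for some $\lambda\ne0$.*

*(ii) Assume that $\operatorname{vcl}\operatorname{cone}A$ is convex. Then $x_0\in\operatorname{He}(f,S;E)$ if and only if (3.2) holds for some $\lambda\in K^{+s}$.*

*Proof.* Apply Theorem 4.1 with $X=S$, $Z=M=\{0\}$ and $g=0$. Here $\operatorname{cor}M=\{0\}$, so the Slater condition holds, and $G=A\times\{0\}$. $\square$

**Remark 4.3.** These two statements contain [4, Theorems 4.1, 4.9, 5.6 and 5.11, Corollaries 4.6 and 4.12]. In [4], scalarization takes three separation arguments, and the weak multiplier rule passes through an auxiliary problem in $Y\times Z$. The Henig multiplier rule is then reached by modifying $K'$, replacing $E$ with $E+\operatorname{cor}K'$, and proving that the convexity hypothesis survives the replacement. We keep the product space, but we place $K'$ in $D$ and leave $E$ unchanged. The convexity hypothesis is thus used exactly as given.

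## 5 Benson $E$-proper optimality and linear scalarization

Solidness of $K^+$ in $Y'$ enters only through the next observation.

**Lemma 5.1.** *If $K^+$ is solid, then $\operatorname{span}K$ is finite dimensional.*

*Proof.* Let $\theta\in\operatorname{cor}K^+$, and suppose that $K$ contains a linearly independent sequence $(k_n)_{n\ge1}$. Choose $\varphi\in Y'$ with $\varphi(k_n)=-n\theta(k_n)-1$ for all $n$. Then $(\theta+\varphi/n)(k_n)=-1/n$. So $\theta+\varphi/n\notin K^+$ for every $n$, contrary to the choice of $\theta$. $\square$

**Theorem 5.2.** *Let $x_0\in\operatorname{Be}(f,S;E)$. Suppose that $\operatorname{span}K$ is finite dimensional and that $C=\operatorname{cone}A+\operatorname{icr}K$ is convex and relatively solid. Then $A^+\cap K^{+s}\ne\emptyset$.*

*Proof.* Fix $a\in A$, $d\in\operatorname{icr}K$ and $u\in\operatorname{icr}C$, and put $L=\operatorname{span}(C-C)$. The set $C$, and hence $\operatorname{icr}C$, is stable under multiplication by positive scalars. Writing $c=2c-c$ shows that $C\subset L$, so $\operatorname{icr}C$ is the core of $C$ in $L$. Also $K\subset L$, since $k=(a+k+d)-(a+d)$ for $k\in K$.

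Because $A+K=A$, we have $tA+K=tA$ for $t>0$. Therefore
$$C\subset K\cup\operatorname{cone}A.\tag{5.1}$$
Moreover, $A^+\subset K^+$ by (F1), since $a+K\subset A$.

*Step 1: for each $k\in K_0$ there is $\lambda_k\in A^+$ with $\lambda_k(k)>0$.*

As $-k\notin\operatorname{vcl}\operatorname{cone}A$, we can choose $t>0$ so small that
$$tu-k\notin\operatorname{cone}A\qquad\text{and}\qquad t(u+a)-k\notin\operatorname{cone}A.$$
The second relation gives $tu-k\notin K$, because $ta+K\subset\operatorname{cone}A$. Hence $tu-k\notin C$ by (5.1).

Apply Lemma 2.2 in the space $L$, with $B=\{k-tu\}$ and $D=C$, and extend the resulting functional linearly to $\lambda_k\in Y'$. Since $k=(k-tu)+tu\in B+\operatorname{icr}C$, we have $\lambda_k(k)>0$. Also $\lambda_k$ is bounded below on $C\supset\operatorname{cone}A+d$, so $\lambda_k\in A^+$ by (F1).

*Step 2: a finite sum of the $\lambda_k$ is strictly positive.*

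The restrictions of the $\lambda_k$ to $\operatorname{span}K$ span a finite dimensional space. Choose $\lambda_{k_1},\dots,\lambda_{k_n}$ whose restrictions span it, and put
$$\lambda=\lambda_{k_1}+\dots+\lambda_{k_n}\in A^+\subset K^+.$$
Suppose that $\lambda(k)=0$ for some $k\in K_0$. The numbers $\lambda_{k_i}(k)$ are nonnegative, so they all vanish. On $\operatorname{span}K$ the functional $\lambda_k$ is a linear combination of the $\lambda_{k_i}$. Thus $\lambda_k(k)=0$, which contradicts Step 1. Hence $\lambda\in K^{+s}$. $\square$

**Remark 5.3.** (a) Adding separating functionals to gain strict positivity is an old device. It appears in Tucker's work on dual linear systems [10] and, with countable sums, in the Kreps–Yan theorem [7, 11]. Lemma 5.1 is a conic form of the known fact that sets bounded in the finest locally convex topology are finite dimensional (compare [8, Theorem 3.9]), and we claim no novelty for it.

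(b) The proof of [4, Theorem 5.4] first shows, through several propositions of [1], that $\operatorname{vcl}C$ is convex, relatively solid, vectorially closed and equal to $\operatorname{vcl}\operatorname{cone}A$. The strictly positive functional then comes from [2, Theorem 2.2]. Here the inclusion (5.1) replaces those properties of $\operatorname{vcl}C$, and the functional is constructed directly.

(c) The shortest alternative we know is topological. It identifies $\operatorname{vcl}C$ with the closure of $C$ in the finest locally convex topology, proves that $K$ has a compact base, and strongly separates the negative of that base from $\operatorname{vcl}C$. The tools for this are in [8, Theorems 3.7, 3.9 and 4.3]. That route still needs a dimension argument like Lemma 5.1 and a comparison of $\operatorname{vcl}C$ with $\operatorname{vcl}\operatorname{cone}A$. Our proof separates only single points from $C$, so it needs no base, compactness or uniform choice of $t$.

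(d) Our account of [9] is from memory, and we have not compared its proofs with ours line by line. Nothing here depends on that paper.

We can now state the main result.

**Theorem 5.4.** *Let $x_0\in S$, and consider the following statements, the last one only when $S$ is given by (2.1).*

* *(a) Condition (3.2) holds for some $\lambda\in K^{+s}\cap E^+$.*
* *(b) $x_0\in\operatorname{He}(f,S;E)$.*
* *(c) $x_0\in\operatorname{Be}(f,S;E)$.*
* *(d) Condition (3.3) holds for some $\lambda\in K^{+s}\cap E^+$ and $\mu\in M^+$.*

*Then (d) $\Rightarrow$ (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Moreover:*

*(i) If $\operatorname{vcl}\operatorname{cone}A$ is convex, then (a) $\Leftrightarrow$ (b).*

*(ii) If $K^+$ is solid and $\operatorname{cone}A+\operatorname{icr}K$ is convex and relatively solid, then (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c).*

*(iii) If $S$ is given by (2.1), the Slater condition holds and $\operatorname{vcl}\operatorname{cone}G$ is convex, then (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (d). If the hypotheses of (ii) hold as well, all four statements are equivalent.*

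*Proof.* The first chain follows from Lemma 3.3 and Proposition 3.4. Part (i) is Corollary 4.2(ii). In part (ii), (c) implies (a) by Lemma 5.1, Theorem 5.2 and Lemma 3.3. In part (iii), (b) implies (d) by Theorem 4.1(ii). $\square$

**Remark 5.5.** By Remark 3.2, Theorem 5.4 contains [4, Theorems 5.4, 5.6, 5.8 and 5.11–5.13], with the same error terms. Applying it at every $x_0\in S$ gives [4, Corollaries 5.10 and 5.15]. In particular, if the hypotheses of (ii) hold at every feasible point, then
$$\bigcup_{\lambda\in K^{+s}\cap E^+}\operatorname{argmin}_S(\lambda\circ f,\tau_E(\lambda))=\operatorname{He}(f,S;E)=\operatorname{Be}(f,S;E).$$

The dimension hypothesis of Theorem 5.2 is used only in Step 2. A standard cone shows that it cannot simply be deleted.

**Example 5.6.** Let $X=Y$ be the space of bounded real functions on $[0,1]$, and let $K$ be the cone of nonnegative ones. Take $S=K$, $f=\mathrm{Id}$, $E=K_0$ and $x_0=0$. Then $\operatorname{cone}A=K$ is vectorially closed and pointed, so $x_0\in\operatorname{Be}(f,S;E)$. The set $C$ consists of the functions with positive infimum, so it is convex and solid. Point evaluations provide the functionals of Step 1.

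However, every $\lambda\in K^+$ satisfies $\sum_{s\in T}\lambda(\mathbf 1_{\{s\}})\le\lambda(\mathbf 1)$ for all finite $T\subset[0,1]$. Hence $\lambda(\mathbf 1_{\{s\}})>0$ for at most countably many $s$, and $K^{+s}=\emptyset$.

## 6 Conclusions

The characterizations of weak, Henig and Benson $E$-optimal solutions in [4] follow, under their original hypotheses, from the separation of a point and a convex set. For weak and Henig solutions, adding the core of a convex set absorbs the vector closure, so one separation gives both the multiplier rules and the scalarizations. For Benson solutions, a solid dual cone forces the ordering cone to be finite dimensional, so finitely many separating functionals add up to a strictly positive one.
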